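# On the Critical Depth of Next-Token-Prediction Pretraining with Bounded Attention Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalization theory of Li et al. (2025) for Next-Token-Prediction (NTP) pretraining compares a trained decoder with the best decoder having bounded weights and bounded attention scores. We study when this comparator can be replaced by the true source. Fix a finite-order Markov source with positive transition probabilities, and let $m$ be the sequence length, $L$ the depth, $d$ the width and $d_k$ the head dimension. At fixed width and weight bound, with bounded Lipschitz normalization, no decoder of depth $L\le m^{1/(d_k+2)}$ beats the bigram loss by more than $o(1)$, however much data it sees. The exponent is exact: depth $O(m^{1/(d_k+2)}\ln^2m)$ reaches the entropy rate up to $O(1/m)$ under any positive score bound. The construction uses RMS normalization, designed embeddings, a large enough constant number of heads, and Frobenius norms at most $2\sqrt d$. When $d_k$ also grows, with the head count and score bound fixed and the weight bound polynomial in $d$, the transition for large $L$ lies at $\ln m\asymp\ln\binom{L+d_k}{L}$. In that setting, closing a fixed fraction of a positive gap between the bigram loss and the entropy rate takes order $\ln^3m$ non-embedding parameters.

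## 1. Introduction

Decoder-only models (DOMs) are pretrained by predicting each token from those before it. Li et al. (2025) analyze this procedure on $N$ independent $\varphi$-mixing sequences of length $m$. They assume Lipschitz normalization, bounded Frobenius norms and bounded attention scores. For a model with $\Theta\approx12Ld^2$ parameters, they summarize their excess-risk bound as $O(\sqrt{\Theta/(Nm)}+\sqrt{1/m})$, which favors long sequences.

This excess risk is measured against the best model satisfying the same assumptions. The test loss also includes the distance from that model to the source. Since bounded scores spread attention over the whole prefix, that distance can grow with $m$. This raises a question:

*For which depths, widths and lengths can the bound be strengthened to a guarantee against the true source?*

Known influence bounds show that shallow models ignore individual context tokens. Their constants grow exponentially with depth, so at fixed width they stop at $L\approx\ln m$. One might expect logarithmically many layers to amplify a weak attention signal and remove the obstacle. We show that polynomially many are needed. Our contributions, all for positive finite-order Markov sources, are as follows.

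- *A risk lower bound at every depth (Section 4.1).* A bounded-score DOM is close to a reversible finite-state predictor. Its total advantage over a bigram is limited by the entropy of that predictor's state.
- *A matching construction (Section 4.2).* With RMS normalization, designed embeddings and enough heads, many nearly uniform attention layers can jointly read a single token.
- *Sharp thresholds (Section 4.3).* At fixed width, the critical depth is $m^{1/(d_k+2)}$ up to a factor $O(\ln^2m)$. For growing head dimension, with fixed head count and score bound and polynomial weight bounds, we find the critical value of $\ln m$ and the least parameter count up to constant factors.

These results concern the choice of comparator. They neither use nor lower-bound the estimation rate within the class.

## 2. Related Work

**Generalization of NTP.** Our architecture and assumptions come from Li et al. (2025). Lotfi et al. (2024) prove token-level bounds by martingale methods. Cao et al. (2026) note that Li et al. give no approximation rate, and they bound excess risk against the source. Their main classes leave the scores unrestricted.

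**Expressivity of transformer decoders.** Sharp attention represents $n$-gram models at constant depth (Svete & Cotterell, 2024; Rajaraman et al., 2024). The closest negative results are the influence bound of Hahn (2020) and the dispersion theorem of Veličković et al. (2024), both for fixed models. The influence bound of Xiang (2026) has a constant that can grow exponentially with depth. Chen et al. (2024) prove width lower bounds at constant depth for a composition task, and Altabaa et al. (2026) count the running sums of uniform attention for a database task. Furuya et al. (2026) obtain universality across lengths with bounded scores, for inputs sharing a modulus of continuity.

*Table 1. Results closest to ours.*

| Ref. | Scores | Conclusion |
|---|---|---|
| Li et al. (2025) | Bounded | Excess risk within the class |
| Hahn (2020) | Bounded | Vanishing token influence at fixed depth |
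| Cao et al. (2026) | Unrestricted | Excess risk against the source |
| Ours | Bounded | Critical depth $m^{1/(d_k+2)+o(1)}$ at fixed width |

**Techniques.** Our entropy argument adapts Nayak's (1999) lower bound for quantum automata. We combine it with polynomial approximation of attention (Alman & Song, 2023) and the recurrent form of linear attention (Katharopoulos et al., 2020). The construction uses Chebyshev polynomials as in Nisan & Szegedy (1994), and multiplication by finite differences as in Lin et al. (2017).

**Notation.** We write $X_a^b=(X_a,\dots,X_b)$. Entropy and mutual information, in nats, are $\operatorname{Ent}$ and $I$. Vector norms are Euclidean unless indicated.

## 3. Preliminaries

### 3.1. Problem Setting

Let $(X_t)_{t\in\mathbb Z}$ be stationary on a vocabulary of size $n_v\ge2$, and let $m\ge3$. A model $f$ reads a fixed begin sign at position $0$ and $X_t$ at positions $1\le t<m$. At position $t$ it outputs a distribution $f_t$. Its risk is
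$$\mathcal L(f)=\frac1m\sum_{t=0}^{m-1}\mathbb E[-\ln f_t(X_{t+1})].$$
Let $h_*$ be the entropy rate, $h_{\rm bi}=\operatorname{Ent}(X_1\mid X_0)$ the bigram loss, and $\Gamma=h_{\rm bi}-h_*$. For a class $\mathcal F$, define
$$\mathcal A=\inf_{f\in\mathcal F}\mathcal L(f)-h_*.$$
A learned model has test loss $h_*+\mathcal A+\mathcal E$, where $\mathcal E\ge0$ is its excess risk within the class. A lower bound on $\mathcal A$ therefore holds for every training method and every $N$.

### 3.2. Decoder-only Models

A DOM has $L$ blocks, $H$ heads and width $d=Hd_k$. Its initial row at position $t$ is a token embedding plus a position embedding. A block maps rows $z_t$ to rows $z'_t$ by
$$y_t=\Pi\Big(z_t+\sum_{h=1}^H o_{h,t}W_{O_h}\Big),\qquad z'_t=\Pi\big(y_t+\operatorname{ReLU}(y_tW_{F1})W_{F2}\big).$$
Here $o_{h,t}$ is the softmax average of the values $z_sW_{V_h}\in\mathbb R^d$ over $s\le t$, with scores $\langle z_tW_{Q_h},z_sW_{K_h}\rangle/\sqrt{d_k}$. The feed-forward layer has $4d$ units. The prediction is $\operatorname{softmax}(z_tW^P)$, applied to the last row. Following Li et al., $\Theta=12Ld^2$ excludes the embeddings.

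By *RMS normalization* we mean $\Pi(z)=z/\sqrt{1+\|z\|^2/d}$.

## 4. Main Results

**Assumption 4.1.** The source is a stationary Markov chain of order $r\ge2$ whose transition probabilities are all at least $\mu>0$.

**Assumption 4.2.** We have $B\ge2\sqrt d$ and $C>0$. The map $\Pi$ is $B$-Lipschitz with $\|\Pi(z)\|\le\sqrt d$. The class $\mathcal F$ consists of all DOMs, with any embeddings, such that:

- every block matrix, and $W^P$, has Frobenius norm at most $B$;
- every embedded row has norm at most $B$;
- every attention score lies in $[-C,C]$ on every input.

Both assumptions are in force throughout.

*Remark 4.3.* These sources are exponentially $\varphi$-mixing, as Li et al. require, and Assumption 4.2 is their Assumption 4.14 with explicit row and output bounds. An example is the binary source with $X_{t+1}=X_{t-1}$ with probability $3/4$. It has $h_{\rm bi}=\ln2$ and $\Gamma\approx0.13$.

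### 4.1. Risk Lower Bounds

**Definition 4.4** (Reversible predictor). A predictor is *reversible with $M$ states* if it has states $S_0,\dots,S_{m-1}$, each taking at most $M$ values, with $S_0$ constant and the following properties for $t\ge1$:

- given $t$ and $X_t$, each of $S_{t-1}$ and $S_t$ determines the other;
- the prediction at $t$ is a function of $(t,S_t,X_t)$.

**Proposition 4.5.** *Put $\theta=(n_v\mu)^r$. A reversible predictor with $M$ states has risk at least*
$$h_{\rm bi}-\frac rm\big(\ln n_v+\theta^{-1}\ln M\big).$$

**Theorem 4.6.** *For $\epsilon\in(0,1)$, put $Q=2(C+1)+29L\ln B+\ln(1/\epsilon)$. Let $K$ be the least positive integer with $(K+1)!\ge(C+1)^{K+1}e^Q$. Then*
$$\mathcal A\ge\Gamma-\epsilon-c\,\frac{LHd}{m}\binom{K+d_k}{d_k}(Q+K\ln B+\ln m),$$
*where $c$ depends only on the source.*

For shallow, wide models we also need a quantitative form of Hahn's argument.

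**Proposition 4.7.** *With $c$ depending only on the source, $\mathcal A\ge\Gamma-c\,e^{2C}B^{20L}(\ln m)^2/m$.*

The proofs are in Appendices A and B.

### 4.2. Capacity of Bounded-score Decoders

**Definition 4.8** (Position code). A *position code* consists of vectors $q_u,k_u$ in the unit ball of $\mathbb R^{d_k}$ and numbers $a_u,b_u\in[-1,1]$, for $0\le u<m$. For some $\nu\in(0,1)$, the function
$$\omega(u,s)=\langle q_u,k_s\rangle+a_s+b_u$$
must satisfy $\omega(u,u)=1$, and $|\omega(u,s)|\le\nu$ whenever $s\ne u$ and $s<u+r$. The *separation* of the code is $\chi=\operatorname{artanh}\sqrt{1-\nu^2}$.

**Lemma 4.9.** *(a) There is a code with $\chi\ge1/(2\sqrt{d_k}J)$, where $J=\max\{r,\lceil m^{1/(d_k+2)}\rceil\}$.*

*(b) If $d_k\ge2$, there is a code with $\chi=\operatorname{artanh}(m^{-1/(d_k-1)})$.*

**Theorem 4.10.** *Use RMS normalization. There are $H_0\ge4$, depending only on the source, and $c$, depending only on the source and $C$, with the following property. Take a code of separation $\chi$, an integer $1\le n\le m$, and $K=\lceil\ln(4m)/\chi\rceil$. If $H\ge H_0$ and*
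$$L\ge c\left(K+\frac{K\ln(Km/n)+\ln m}{\ln d}\right),\tag{1}$$
*then $\mathcal A\le cn/m$.*

The proofs are in Appendix C. The embeddings used there do not depend on the transition probabilities.

### 4.3. Critical Depth of DOMs

**Theorem 4.11** (Fixed width). *Fix the source, $d_k$, $H$, $B$ and $C$, and let $m\to\infty$.*

*(a) If $L\le m^{1/(d_k+2)}$, then $\mathcal A\ge\Gamma-O((\ln m)^{-d_k})$.*

*(b) With RMS normalization and $H\ge H_0$, there is a constant $c$ such that $L\ge c\,m^{1/(d_k+2)}\ln^2m$ implies $\mathcal A=O(1/m)$.*

*Remark 4.12.* Part (a) needs no separate score assumption, because the norm bounds already give $C\le B^4$. Up to logarithms, the exponent counts $L$ layers, each storing $L^{d_k}$ running sums to $L$ digits. Part (b) shows that all three factors can be used at once.

**Theorem 4.13** (Growing width). *Use RMS normalization. Fix the source, $H\ge H_0$, $C>0$, $\beta\ge1$ and $\epsilon\in(0,1)$. Suppose $2\sqrt d\le B\le d^\beta$, and put $\Omega=\ln\binom{L+d_k}{L}$. There are positive constants $c_1,c_2,L_0,m_0$ such that:*

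*(a) if $\ln m\ge c_1\Omega$, then $\mathcal A\ge\Gamma-\epsilon$;*

*(b) if $\ln m\le c_2\Omega$, $d_k\ge2$, $L\ge L_0$ and $m\ge m_0$, then $\mathcal A\le\epsilon$.*

**Corollary 4.14.** *In the setting of Theorem 4.13, let $0<\epsilon<\Gamma$. As $m\to\infty$, the least $\Theta$ for which some choice of $(L,d_k)$ gives $\mathcal A\le\epsilon$ has order $\ln^3m$. This order is attained at $L=d_k\asymp\ln m$.*

The proofs are in Appendix D.

## 5. Conclusion

Under the assumptions of Li et al., longer sequences have a cost that excess risk within the class does not record. On a positive Markov source, a decoder of fixed width and depth at most $m^{1/(d_k+2)}$ is asymptotically no better than a bigram. In the setting of our construction, a further factor $O(\ln^2m)$ in depth reduces the approximation error to $O(1/m)$, below the $m^{-1/2}$ term in their bound.

## 6. Future Work

Our lower bound uses positive transition probabilities, and we do not claim it for all $\varphi$-mixing sources. The construction uses exact arithmetic and a designed position table, so sinusoidal tables and gradient training remain to be studied. The thresholds are asymptotic and give no useful restriction at customary head dimensions and lengths.

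## References

- Alman, J. and Song, Z. Fast attention requires bounded entries. NeurIPS, 2023.
- Altabaa, A., Schnabel, T., and Tomlinson, K. Putting transformer theories to the test. arXiv:2610.32104, 2026.
- Cao, J., Gao, X.-S., and Yin, P. Two-sided excess-risk bounds and scaling properties for causal transformer pretraining. arXiv:2612.25899, 2026.
- Chen, L., Peng, B., and Wu, H. Theoretical limitations of multi-layer transformer. arXiv:2412.02975, 2024.
- Edelman, B., Goel, S., Kakade, S., and Zhang, C. Inductive biases and variable creation in self-attention mechanisms. ICML, 2022.
- Furuya, T., de Hoop, M., and Peyré, G. Universality and generalization of causal transformers across context lengths. arXiv:2609.35055, 2026.
- Hahn, M. Theoretical limitations of self-attention in neural sequence models. TACL, 2020.
- Katharopoulos, A., Vyas, A., Pappas, N., and Fleuret, F. Transformers are RNNs. ICML, 2020.
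- Li, Z., Jiang, X., Liu, L., Zhang, X., Chen, H., and Zheng, F. On the generalization ability of next-token-prediction pretraining. ICML, 2025.
- Lin, H., Tegmark, M., and Rolnick, D. Why does deep and cheap learning work so well? J. Stat. Phys., 2017.
- Lotfi, S., et al. Unlocking tokens as data points for generalization bounds on larger language models. arXiv:2407.18158, 2024.
- Nayak, A. Optimal lower bounds for quantum automata and random access codes. FOCS, 1999.
- Nisan, N. and Szegedy, M. On the degree of Boolean functions as real polynomials. Comput. Complexity, 1994.
- Rajaraman, N., et al. Transformers on Markov data: Constant depth suffices. arXiv:2407.17686, 2024.
- Svete, A. and Cotterell, R. Transformers can represent $n$-gram language models. arXiv:2404.14994, 2024.
- Veličković, P., et al. Softmax is not enough (for sharp size generalisation). arXiv:2410.01104, 2024.
- Xiang, S. A conditional no-hair theorem for transformers. arXiv:2610.24133, 2026.

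# Appendix

## Outline of the Appendix

Section A bounds the risk of reversible predictors, and Section B applies this bound to DOMs. Section C gives the construction. Section D derives the thresholds.

## A. Proof of Proposition 4.5

Put $Y_t=X_{t-r+1}^t$, and let $S$ be any function of $X_1^t$. Every transition from $Y_t$ to $Y_{t+r}$ has probability at least $\mu^r$. We can therefore realize this channel with an independent coin: with probability $\theta$ it outputs a uniform string, and otherwise it applies another channel. Conditioning on the coin and using data processing gives the standard contraction
$$I(S;Y_{t+r})\le(1-\theta)I(S;Y_t).\tag{2}$$
The Markov property also gives $I(S;X_{t+1}\mid X_t)\le I(S;Y_t,X_{t+1})=I(S;Y_t)$. Hence a prediction based on $(S,X_t)$ has expected loss at least
$$\operatorname{Ent}(X_{t+1}\mid S,X_t)\ge h_{\rm bi}-I(S;Y_t).\tag{3}$$

Let $F_t=X_{t+1}^{m+r}$ and $E_t=\operatorname{Ent}(S_t\mid F_t)\in[0,\ln M]$. For $t\ge r$, the states $S_{t-r}$ and $S_t$ determine each other given $Y_t$. Thus $E_{t-r}=\operatorname{Ent}(S_t\mid Y_t,F_t)$. By the Markov property and (2),
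$$E_t-E_{t-r}=I(S_t;Y_t,F_t)-I(S_t;F_t)=I(S_t;Y_t)-I(S_t;Y_{t+r})\ge\theta I(S_t;Y_t).$$
Summing gives $\sum_{t=r}^{m-1}I(S_t;Y_t)\le r\theta^{-1}\ln M$. Apply (3) at these positions. At each of the first $r$ positions the loss is at least $0\ge h_{\rm bi}-\ln n_v$. ∎

## B. Lower Bounds for DOMs

### B.1. Useful Estimates

We have $B\ge2$, $H\le B^2$ and $\sqrt{d+1}\le B$. Rows have norm at most $B$, so queries, keys and values have norm at most $B^2$. Integrating the softmax Jacobian gives, as in Edelman et al. (2022),
$$\|\operatorname{softmax}(x)-\operatorname{softmax}(x')\|_1\le2\|x-x'\|_\infty.\tag{4}$$

Suppose the rows read by a head move by at most $\Delta$. Its scores move by at most $2B^3\Delta$, so its output moves by at most $4B^5\Delta+B\Delta\le5B^5\Delta$. If each head also incurs an error $\delta$, the block output moves by at most
$$B^2(1+B^2)\big(\Delta+HB(5B^5\Delta+\delta)\big)\le B^{16}(\Delta+\delta).$$
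Starting from $\Delta_0=0$, the error after $l$ blocks therefore satisfies
$$\Delta_l\le B^{17l}\delta.\tag{5}$$

### B.2. Proof of Theorem 4.6

Fix $f\in\mathcal F$, and set
$$C'=C+1,\qquad\delta=\epsilon B^{-17L-4},\qquad\delta_1=\frac{\delta e^{-C'}}{4B^2},\qquad\varrho=\frac{\delta_1}{2eB^{2K+1}}.$$

**Step 1: the predictor.** Keep all row-wise operations of $f$, and replace each head as follows. Let $q_t,k_t,v_t$ be its query, key and value, computed from the modified rows. For each multi-index $\alpha\in\mathbb N^{d_k}$ with $|\alpha|\le K$, store
$$S_{t,\alpha}=\sum_{s\le t}\big[k_s^\alpha\,(v_s,1)\big]_\varrho,$$
where $[\cdot]_\varrho$ rounds each coordinate to $\varrho\mathbb Z$. Form the vector
$$\frac1{t+1}\sum_{|\alpha|\le K}\frac{(q_t/\sqrt{d_k})^\alpha}{\alpha!}S_{t,\alpha}.\tag{6}$$
The new head outputs its first $d$ coordinates divided by its last.

**Step 2: accuracy.** We show by induction on the layer that each new head is within $\delta$ of the exact head on the same rows. By (5), these rows are within $\epsilon B^{-4}$ of the rows of $f$. Their scores thus lie in $[-C',C']$.

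Compare (6) with $(t+1)^{-1}\sum_{s\le t}e^{\langle q_t,k_s\rangle/\sqrt{d_k}}(v_s,1)$. Taylor truncation contributes an error of norm at most
$$2B^2e^{C'}\frac{(C')^{K+1}}{(K+1)!}\le2B^2e^{C'-Q}\le\frac{\delta_1}2.$$
Rounding contributes at most
$$\sqrt{d+1}\,\varrho\sum_{i\le K}\frac{(\|q_t\|_1/\sqrt{d_k})^i}{i!}\le e\varrho B^{2K+1}=\frac{\delta_1}2.$$
The exact denominator is at least $e^{-C'}\ge2\delta_1$, and the exact ratio has norm at most $B^2$. The ratios therefore differ by at most $2e^{C'}(1+B^2)\delta_1\le\delta$, which completes the induction.

By (5), the final logits change by at most $\epsilon/8$. The risk thus changes by at most $\epsilon$.

**Step 3: reversibility.** Let $S_t$ collect the stored sums of all heads. The pair $(t,X_t)$ determines the initial row at $t$. Each row determines the increments of the next block, and together with that block's updated sums it determines the next row. Working upward through the blocks, we can compute all increments from either $S_{t-1}$ or $S_t$. Adding or subtracting them gives the other state. The predictor is therefore reversible.

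The state has $LH(d+1)\binom{K+d_k}{d_k}$ coordinates. Each is a multiple of $\varrho$ of absolute value at most $m(B^{2K+2}+\varrho)$, so each contributes $O(Q+K\ln B+\ln m)$ to $\ln M$. Proposition 4.5 finishes the proof. ∎

### B.3. Proof of Proposition 4.7

Put $w=r\lceil\theta^{-1}\ln m\rceil$ and fix $t\ge w$. Replace the tokens at positions $t-w+1,\dots,t-1$ by a fixed token. Rows up to position $t-w$ do not change.

On either input, deleting the last $w$ positions from a head and renormalizing moves its output at $t$ by at most $2B^2we^{2C}/(t+1)$. The two truncated heads differ only in their queries. Hence (5) applies to row $t$ with $\delta=4B^2we^{2C}/(t+1)$, and the loss changes by at most $2B^{17L+1}\delta$.

The new prediction depends only on $S=X_1^{t-w}$ and $X_t$. Iterating (2) gives
$$I(S;Y_t)\le(1-\theta)^{w/r}\,r\ln n_v\le\frac{r\ln n_v}{m}.$$
Apply (3) and sum over $t$. The positions $t<w$ gain at most $w\ln n_v$ in total over the bigram. ∎

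## C. Capacity of DOMs

### C.1. Proof of Lemma 4.9

(a) Let $p_s$ run cyclically through $\{0,\dots,J-1\}^{d_k}$, and let $\ell_s=\lfloor s/J^{d_k}\rfloor<J^2$ count completed cycles. With $R=4d_kJ^2$, define
$$\omega(u,s)=1-\frac{2\|p_u-p_s\|^2+\ell_u-\ell_s}{R}.$$
If $s<u$, then $\ell_s\le\ell_u$, and either $p_s\ne p_u$ or $\ell_s<\ell_u$. If $u<s<u+r$, then $p_s\ne p_u$ and $\ell_s\le\ell_u+1$. In both cases the numerator lies in $[1,R]$. So we may take $\nu=1-1/R$, which gives $\chi\ge R^{-1/2}$. The code is
$$q_u=k_u=\frac{2p_u}{\sqrt R},\qquad a_s=\frac{\ell_s-2\|p_s\|^2}{R},\qquad b_u=1-\frac{\ell_u+2\|p_u\|^2}{R}.$$

(b) Choose $\nu$ with $(1-\nu^2)^{(d_k-1)/2}=1/m$. A coordinate $x$ of a uniform unit vector has density proportional to $(1-x^2)^{(d_k-3)/2}$. Substitute $x^2=\nu^2+(1-\nu^2)y^2$ for $y\in[0,1]$. Since $dx\le(1-\nu^2)\,dy$, we get $\Pr(|x|>\nu)\le1/m$.

By a union bound, we can successively choose $m$ unit vectors with pairwise inner products in $[-\nu,\nu]$. Use them as $q_u=k_u$, with $a_u=b_u=0$. ∎

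### C.2. An Isolating Exponential Sum

The rest of this section proves Theorem 4.10. Constants depend only on the source and $C$, and every requirement on $H_0$ depends only on the source. We may assume $m>4n+r$, since otherwise uniform prediction suffices. Set
$$\sigma=\frac{\min(1,C)}{4\sqrt{d_k}},\qquad\tau=\frac\sigma K,\qquad\zeta=\frac{\sigma^2n}{12m}.$$

The function $\psi(\omega)=(e^{\tau\omega}-1)/(e^\tau-1)$ satisfies $\psi(1)=1$ and $|\psi(\omega)|\le|\omega|$ on $[-1,1]$. With $T_K$ the Chebyshev polynomial, write
$$\Psi(\omega)=\frac{T_K(\psi(\omega)/\nu)}{T_K(1/\nu)}=\sum_{j=0}^K\alpha_je^{j\tau\omega}.$$
We have $T_K(1/\nu)=\cosh(K\chi)\ge\max\{2m,\nu^{-K}\}$. The coefficients of $T_K$ have absolute sum at most $3^K$. Those of $\psi/\nu$, as a polynomial in $e^{\tau\omega}$, have absolute sum at most $2/(\tau\nu)$. Therefore
$$\Psi(1)=1,\qquad\sup_{|\omega|\le\nu}|\Psi(\omega)|\le\frac1{2m},\qquad\|\alpha\|_1\le(6/\tau)^K.\tag{7}$$

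Each exponential will be supplied by a nearly uniform attention head. It remains to cancel their different softmax denominators and to insert $a_s$ and $b_u$, without using an extra key dimension.

### C.3. Register Programs

Let $D_0=\{0,\dots,n-1\}$ and $D_1=\{n,\dots,2n-1\}$. Reset $k_s=0$ for $s<4n$, and put $q_u=0$, $b_u=0$ for $u<0$. For a lag $1\le i<r$ and an index $0\le j\le K$, define
$$\kappa^j_s=\frac jKk_s+\mathbf 1_{D_1}(s)\,\mathbf e_1,\qquad\pi^j_{ts}=\frac{\exp(\sigma\langle q_{t-i},\kappa^j_s\rangle)}{Z_{j,t}}\quad(s\le t).$$
Here $\mathbf e_1$ is the first basis vector, and $Z_{j,t}\le2m$ normalizes the weights.

We divide a row into an *anchor* and a constant number of *registers*. The anchor $z_t^*$ depends only on position. It lists $q_{t-1},\dots,q_{t-r+1}$, $k_t$, the indicators of $D_0$ and $D_1$, the constant $1$, and $2r$ *dials* in $[-1,1]$ chosen below. We scale this list by $(3r+3)^{-1/2}$ and add one coordinate to make $\|z_t^*\|=1$. Everything fits in width $d$ when $H_0$ is large.

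Let $\eta>0$ be small. A register has degree $1$ or $2$, and represents a value $R_t$ by a coordinate close to $\eta^{\deg}R_t$. The embeddings supply the anchor and degree-1 registers with values $1$ and $x_t^v$, one for each token $v$. Here $x_t^v=1$ if the input at $t$ is $v$, and $x_t^v=-1$ otherwise. All other registers start at zero.

We use five instructions. The last four write into a cleared register. In describing heads, we undo the anchor's scaling and take the score to be $\sigma$ times the inner product.

1. **Linear.** Replace registers by linear combinations of registers of the same degree, with coefficients in $[-1,1]$.

2. **Average.** Compute $\sum_s\pi^j_{ts}R_s$. This takes one head.

3. **Tilt.** Multiply $R_t$ by $\sigma\operatorname{Cov}_{s\sim\pi^j_t}(\kappa^j_{s,1},\mathbf 1_D(s))$, for $D=D_0$ or $D_1$. Let $\Phi(\xi)$ be the output of a head with query $q_{t-i}+\xi\mathbf e_1$, keys $\kappa_s^j$ and values $\mathbf 1_D(s)$. The multiplier is $\Phi'(0)$. Two heads compute $(\Phi(\xi)-\Phi(-\xi))/2$, with $\xi$ the register coordinate.

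For the remaining instructions, a head with scalar query $\xi$, and with keys and values $\mathbf 1_{D_0}(s)$, outputs
$$A_t(\xi)=\frac{p_te^{\sigma\xi}}{p_te^{\sigma\xi}+1-p_t},\qquad p_t=\frac{\min(n,t+1)}{t+1}.$$
For $t\ge4n$ and $|\xi|\le1$, we have $A_t\in[3p_t/4,1/3]$. Hence
$$A_t''=\sigma^2A_t(1-A_t)(1-2A_t)\ge\sigma^2p_t/6\ge2\zeta.\tag{8}$$
For two coordinates $\xi,\xi'$ of row $t$, four heads compute
$$\frac14\sum_{\varepsilon,\varepsilon'=\pm1}\varepsilon\varepsilon'A_t(\varepsilon\xi+\varepsilon'\xi')=\frac14\int_{-\xi}^{\xi}\int_{-\xi'}^{\xi'}A_t''(x+x')\,dx'\,dx.\tag{9}$$

4. **Scale.** Multiply $R_t$ by $\zeta y_t\mathbf 1[t\ge4n]$, for a prescribed sequence with $|y_t|\le2$. Use (9) with $\xi$ a dial and $\xi'$ the register coordinate. The multiplier is $(A_t'(\xi)-A_t'(-\xi))/2$. By (8) and continuity, a dial in $[-1,1]$ gives the required value for $t\ge4n$. The dial $0$ gives zero for $t<4n$.

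5. **Product.** From two degree-1 registers, compute the degree-2 value $A_t''(0)R_tR'_t$. Use (9) with the two register coordinates.

**Lemma C.1.** *There is a constant $\Lambda\ge1$ with the following property. Suppose a program has $L_1$ instructions, all its values lie in $[-1,1]$, and $(2\Lambda)^{L_1}\eta\le1/8$. Then $L_1$ blocks obeying Assumption 4.2 compute every register value with error at most $(2\Lambda)^{L_1}\eta$. The final anchor is $\lambda_tz_t^*$ with $|\lambda_t-1|\le1/8$.*

*Proof.* Let $T$ be the identity on the anchor. On the registers, let it perform the Linear instruction, or the identity for the other instructions. Put $\gamma_0=\sqrt{(d+1)/(d-1)}$. Since $x=\operatorname{ReLU}(x)-\operatorname{ReLU}(-x)$, the feed-forward layer with its residual can compute $\gamma_0T$. Its two Frobenius norms are $\sqrt{2d}$ and $O(1)$. The attention matrices have Frobenius norm $O(\sqrt{d_k})$. All are at most $2\sqrt d$ for large $H_0$.

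If $z$ is the row after adding the attention output, the block returns
$$\rho\,Tz,\qquad\rho=\gamma_0\big(1+\|z\|^2/d+\gamma_0^2\|Tz\|^2/d\big)^{-1/2}.$$
In particular, $\rho=1$ when $\|z\|=\|Tz\|=1$. Attention writes only to registers, so the anchor always has the form $\lambda_tz_t^*$.

Let $\delta_l$ be the maximum, over all positions after $l$ blocks, of $|\lambda_t-1|$ and the errors in the register values. Suppose $\delta_l\le1/8$. All register coordinates are then $O(\eta)$, so $\rho=1+O(\delta_l+\eta)$. Queries and keys have norm at most $2$, so all scores, including masked ones, are bounded by $4\sigma\le C$.

The first three derivatives of $\Phi$ and $A_t$ are polynomials in moments of bounded variables under the attention weights. They are therefore $O(1)$, uniformly in $t$ and $m$. By (4), using the actual anchors in place of $z_s^*$ changes these derivatives, and the weights in $\ell_1$, by $O(\delta_l)$.

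Taylor's formula and (9) now show that each attention instruction produces its stated value with error $O(\delta_l+\eta)$, after division by $\eta^{\deg}$. The same holds for Linear. Thus $\delta_{l+1}\le\Lambda(\delta_l+\eta)$. Since $\delta_0=0$, induction gives $\delta_l\le(2\Lambda)^l\eta$. ∎

### C.4. Reading a Recent Token

Fix a lag $i$ and a token $v$, and write $u=t-i$. For $t\ge4n$, the two Tilt multipliers are
$$-\frac{\sigma n}{Z_{j,t}}\bar\kappa\qquad\text{and}\qquad\frac{\sigma ne^{\sigma q_{u,1}}}{Z_{j,t}}(1-\bar\kappa),\qquad\text{where }\bar\kappa=\sum_s\pi^j_{ts}\kappa^j_{s,1}.$$
Scale the second by $\zeta e^{-\sigma q_{u,1}}$ and subtract $\zeta$ times the first. The term $\bar\kappa$ cancels. So a constant number of instructions multiplies a register by
$$w_j=\zeta\sigma n/Z_{j,t}\ge\zeta^2.$$

Initialize $\mathsf X_t=\zeta x_t^v\mathbf 1[t\ge4n]$, $\mathsf P_t=1$, and a degree-2 register $\mathsf U_t=0$. For $j=0,\dots,K$, perform these updates in order:
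$$\begin{aligned}
\mathsf E_t&\leftarrow\textstyle\sum_s\pi^j_{ts}\mathsf X_s,\\
\mathsf U_t&\leftarrow\zeta^2w_j\mathsf U_t+\frac{\alpha_j}{\|\alpha\|_1}A_t''(0)\,\mathsf P_t\mathsf E_t,\\
\mathsf P_t&\leftarrow\zeta e^{\tau b_u}w_j\mathsf P_t,\\
\mathsf X_t&\leftarrow\zeta e^{\tau a_t}\mathsf X_t.
\end{aligned}$$
At positions $t<4n$ the same instructions keep $\mathsf X_t=0$. At every position, all multipliers have absolute value at most $1$, and the coefficients added to $\mathsf U$ have absolute sum $1$. All values therefore stay in $[-1,1]$. The program uses two common dials and two per lag, as allotted.

Call $t$ *good* if $t\ge4n+r$. For good $t$, put
$$W_j=w_0\cdots w_j,\qquad W_{-1}=1,\qquad N_j=\sum_{s=4n}^te^{j\tau\omega(u,s)}x_s^v.$$
At the start of round $j$, we have $\mathsf X_s=\zeta^{j+1}e^{j\tau a_s}x_s^v$ for $s\ge4n$, and $\mathsf P_t=\zeta^je^{j\tau b_u}W_{j-1}$. The product in that round is thus
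$$\mathsf P_t\mathsf E_t=\frac{\zeta^{2j+1}W_{j-1}N_j}{Z_{j,t}}=\frac{\zeta^{2j}W_jN_j}{\sigma n}.$$
Induction on $j$ gives the final value
$$\mathsf U_t=\frac{A_t''(0)\zeta^{2K}W_K}{\sigma n\|\alpha\|_1}\sum_{s=4n}^t\Psi(\omega(u,s))\,x_s^v.$$
By (7), the sum is within $1/2$ of $x_u^v$. Together with (8), this yields
$$x_u^v\,\mathsf U_t\ge\varepsilon_0:=\zeta^{4K+3}(\tau/6)^K/m.$$

Run this program for every lag and token, saving the outputs. It has $L_1=O(K)$ instructions. Apply Lemma C.1 with $\eta=\varepsilon_0/(8(2\Lambda)^{L_1})$, and use the original token registers for lag $0$.

At every good position we obtain coordinates $U_{i,v}$, for $0\le i<r$, with sign $x^v_{t-i}$ and magnitude at least $\varepsilon_1=\eta^2\varepsilon_0/2$. Moreover,
$$\ln(1/\varepsilon_1)=O\big(K\ln(Kdm/n)+\ln m\big).\tag{10}$$

### C.5. Proof of Theorem 4.10

Set all remaining attention matrices to zero. In each feed-forward layer, use $2d$ units to cancel the residual. The other units can compute any bias-free one-hidden-layer ReLU map $F$ with at most $2d$ units and Frobenius norms at most $\sqrt{2d}$. By homogeneity, the block sends $z$ to a positive multiple of $F(z)$.

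Put $\gamma=d^{1/4}$. For large $H_0$ we have $\gamma\ge2$, and the three maps below meet these limits.

**Step 1: recover the signs.** Let $\iota$ be the anchor coordinate holding the constant $1$. It starts between two positive constants. Let $F$ retain $\iota$, replace each $U_{i,v}$ by
$$\operatorname{ReLU}(\gamma U_{i,v}+\iota)-\operatorname{ReLU}(\gamma U_{i,v}-\iota)-\operatorname{ReLU}(\iota),$$
and erase all other coordinates. Each such block multiplies $U_{i,v}/\iota$ by $\gamma$ and clips it to $[-1,1]$. After $L_2=O(1+\ln(1/\varepsilon_1)/\ln d)$ blocks, $U_{i,v}=\iota x^v_{t-i}$ exactly at good positions. Every row normalized in this step has norm at most $\sqrt d$, so $\iota$ shrinks by a factor of at most $2^{L_2}$.

**Step 2: look up the prediction.** For a context $\mathbf v=(v_0,\dots,v_{r-1})$, the unit
$$\operatorname{ReLU}\Big(\sum_iU_{i,v_i}-(r-1)\iota\Big)$$
equals $\iota$ at a good position if $X_{t-i}=v_i$ for all $i$. Otherwise it is zero there.

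Put $R=\sqrt{n_v}\ln(1/\mu)$. Complete $R^{-1}\ln\Pr(\cdot\mid\mathbf v)$ to a unit vector $y(\mathbf v)\in\mathbb R^{n_v+1}$. One block turns each good row into a positive multiple of the correct $y(\mathbf v)$, with norm at least a constant times $2^{-L_2}$.

**Step 3: fix the norm.** In all remaining blocks, let $F$ multiply these $n_v+1$ coordinates by $\gamma$. The direction is preserved, and $V=d/\|z\|^2$ evolves by
$$V\mapsto\frac{V+1}{\gamma^2}+1.$$
This map contracts by $\gamma^{-2}$ toward $V_*=(\gamma^2+1)/(\gamma^2-1)\in[1,2]$. After $O(1+(L_2+\ln m)/\ln d)$ blocks, and after any larger number, $|V-V_*|\le1/m$.

Let $W^P$ multiply the first $n_v$ coordinates by $R\sqrt{V_*/d}$. Its norm is at most $B$ for large $H_0$. At good positions the logits are within $O(1/m)$ of the true log-probabilities, so the expected loss is $h_*+O(1/m)$. At the other $4n+r$ positions, the logits are bounded by $R\sqrt2$. Hence $\mathcal A=O(n/m)$. By (10), the total depth needed is at most the right side of (1). ∎

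## D. Proofs of the Thresholds

### D.1. Proof of Theorem 4.11

Write $J=m^{1/(d_k+2)}$.

For (a), apply Theorem 4.6 with $\epsilon=1/m$. Then $Q=O(J)$, and Stirling's formula gives $K=O(J/\ln m)$. The last term in that theorem is
$$O\big(J\,(J/\ln m)^{d_k}\,J/m\big)=O\big((\ln m)^{-d_k}\big).$$

For (b), Lemma 4.9(a) gives $K=O(J\ln m)$ in Theorem 4.10. With $n=1$, the right side of (1) is $O(J\ln^2m)$. ∎

### D.2. Proof of Theorem 4.13

(a) Note that $e^\Omega\ge1+\max(L,d_k)$.

If $L^2\ge d_k$, apply Theorem 4.6 with accuracy $\epsilon/2$. Then $Q=O(L\ln(2L))$, so $K\le aL$ for a constant integer $a$. Since $1+aL/i\le(1+L/i)^a$ for each $i\le d_k$, we get $\binom{K+d_k}{d_k}\le e^{a\Omega}$.

If $L^2<d_k$, then $e^\Omega\ge(1+\sqrt{d_k})^L$. Thus $B^{20L}=e^{O(\Omega)}$, and we apply Proposition 4.7.

In both cases $\mathcal A\ge\Gamma-\epsilon/2-e^{O(\Omega)}(\ln m)^2/m$. This proves (a) for large $c_1$.

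(b) Use Lemma 4.9(b) and Theorem 4.10 with $n=\lceil\epsilon'm\rceil$. For a small constant $\epsilon'$ and large $m_0$, the resulting error is at most $\epsilon$. It remains to check (1).

Put $x=L/d_k$ and $s=\ln m/(d_k-1)$, and take $c_2\le1/8$. Then
$$\chi=\operatorname{artanh}(e^{-s})\ge\max\{e^{-s},\tfrac12\ln(2/s)\},\qquad K\le1+3(\ln m)/\chi.$$

If $x\le1$, let $\lambda=\ln(2e/x)$, so that $\Omega\le L\lambda$. Then $s\le2c_2x\lambda\le2e^{-\lambda/2}$, which gives $\chi\ge\lambda/4$. Hence $K\le1+12c_2L\le d$. Since $\lambda=O(\ln d)$, the right side of (1) is $O(1+c_2L)$.

If $x\ge1$, let $\lambda=\ln(2ex)$, so that $\Omega\le d_k\lambda$. Then $s\le\lambda/4$ and $K\le1+3c_2d_k\lambda e^{\lambda/4}$. Hence $\ln K/\ln d=O(\lambda)$, and the right side of (1) is
$$O\big(\lambda+c_2d_k\lambda^2e^{\lambda/4}\big)=O\big(\ln(2eL)+c_2L\big).$$

In both cases this is at most $L$ when $c_2$ is small and $L_0$ is large. ∎

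### D.3. Proof of Corollary 4.14

The two upper bounds on $\Omega$ in D.2(b) give $\Omega=O(d_kx^{1/3})=O(\Theta^{1/3})$. Apply Theorem 4.13(a) with a fixed accuracy smaller than $\Gamma-\epsilon$. It shows that $\mathcal A\le\epsilon$ forces $\ln m=O(\Omega)$, so $\Theta\ge c\ln^3m$.

Conversely, $L=d_k$ gives $\Omega\ge L\ln2$. For large $m$, Theorem 4.13(b) therefore applies with $L=d_k=\lceil\ln m/(c_2\ln2)\rceil$. This choice has $\Theta=O(\ln^3m)$. ∎
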